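# MULTI-ARMED BANDIT PROBLEMS WITH DEPENDENT REWARDS: THE EXACT PRICE OF SWITCHING

Claude

*Autonomous unpublished manuscript*

We study bandit problems with multiple plays and switching cost when the serial dependence of the rewards is unknown. The arms are independent, restless and stationary. Rewards take finitely many values, and the $\psi$-mixing coefficients are summable, with no known bound on their sum. Sampling regret is measured through the stationary means, and is the usual regret when the rewards happen to be i.i.d. We find the smallest coefficient of $\log n$ in the total regret of rules that are uniformly good over this class, and construct one rule that attains it at every configuration, ties included. In contrast with the classical parametric theory, the switching cost enters this coefficient. Whenever there is an inferior arm, a uniformly good rule with logarithmic regret needs order $\log n$ switches, and we give the sharp constant. When the inferior arms are i.i.d. and can yield the largest reward, we evaluate the regret coefficient explicitly. The optimal blocks then come from a randomized "stay on a winner" rule, and their mean length does not grow with time.

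KEY WORDS: Multi-armed bandit, switching cost, restless arms, mixing, asymptotically efficient, regret.

## 1. INTRODUCTION

A player faces $p\ge2$ arms, plays $m<p$ of them at every stage, and pays $C>0$ whenever one arm is exchanged for another. Each arm produces a stationary sequence of rewards with an unknown law. The arms are restless: a sequence moves on whether or not its arm is played. The player does not know how long the memory of these sequences is. We ask how fast the regret must grow, and how much of it is due to switching.

The answer is known for parametric i.i.d. or Markov arms that stand still when not played. Lai and Robbins [1] and Anantharam *et al.* [2] found the best coefficient of $\log n$ without switching cost. Agrawal, Hegde and Teneketzis [3,4] attained the same coefficient with switching cost, assuming a unique best set of arms. They sample in ever longer blocks and make only $o(\log n)$ switches. The switching cost is likewise absent from the bounds of Graves and Lai [5] and Boone and Maillard [6].

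For restless Markov or mixing arms, logarithmic upper bounds are given in [7–10]. They use prior bounds on the dependence and do not identify the best coefficient. Fan and Glynn [11] showed that rules optimized for i.i.d. rewards can fail under slight dependence. The closest work is that of Hira *et al.* [12]. For Markovian arms with unobserved states, they show that rules which switch rarely and have no prior information suffer more than logarithmic regret. This raises the questions of how much switching is needed and what it costs.

We answer both for the mixing arms and mean-based regret defined in Section 2. Theorems 3.1 and 4.1 show that the optimal total regret is $(c(\theta)+o(1))\log n$, where $c(\theta)$ is a limit of finite-dimensional convex programs. Theorem 5.1 gives the least number of switches compatible with logarithmic regret. Theorem 5.2 evaluates $c(\theta)$ for i.i.d. inferior arms that can yield the largest reward.

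For example, take $m=1$ and two arms that happen to be i.i.d. Bernoulli with means $0<\mu<\mu^*<1$. Let $\mathrm{kl}$ denote the Bernoulli Kullback–Leibler number. Then

$$c(\theta)=\frac{\mu^*-\mu}{\mathrm{kl}(\mu,y)}=\frac{2C}{\log\frac{1-y}{1-\mu^*}},\tag{1.1}$$

where the second equality determines $y\in(\mu,\mu^*)$. The classical coefficient is the first fraction with $y=\mu^*$.

Section 2 states the problem and defines $c(\theta)$. Section 3 proves the lower bound, and Section 4 constructs a rule that attains it. Section 5 evaluates the constant.

## 2. PROBLEM FORMULATION

Rewards lie in a finite set $\mathscr X\subset[0,1]$ with at least two points, the largest of which is $1$. Let $\mathscr S$ be the set of all stationary laws on $\mathscr X^{\mathbb N}$. Write $\mu(Q)$ for the mean reward under $Q$, and put $\mathscr S(u):=\{Q\in\mathscr S:\mu(Q)\ge u\}$. Let $\omega$ be the law of the constant sequence $1,1,\ldots$. For $d\ge1$ define

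$$\psi_Q(d):=\sup\left|\frac{Q(\Gamma\cap\Gamma')}{Q(\Gamma)Q(\Gamma')}-1\right|.$$

The supremum is over all $t$ and all events of positive probability with $\Gamma$ depending on stages up to $t$ and $\Gamma'$ on stages from $t+d$ on.

Arm $j$ offers reward $X_{jt}$ at stage $t$. The arms are independent, and $(X_{jt})_{t\ge1}$ has an unknown law $\theta_j\in\Theta\subset\mathscr S$. A *hidden Markov law* is the law of a function of a stationary, irreducible, aperiodic finite Markov chain. We assume throughout:

**A1** Every $Q\in\Theta$ has $\mu(Q)<1$ and $\sum_{d\ge1}\psi_Q(d)<\infty$.

**A2** $\Theta$ contains every hidden Markov law with mean less than $1$.

Hidden Markov laws have geometrically decaying $\psi$-coefficients, so the assumptions are compatible. A2 is needed only for lower bounds.

An allocation rule chooses a set $A_t$ of $m$ arms using past observations and independent coin tosses. It then observes $X_{jt}$ for $j\in A_t$. Let $T_n(j)$ be the number of plays of arm $j$ up to stage $n$, and let $W_n$ be the total reward. Put

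$$d(A,A'):=\max(|A\setminus A'|,|A'\setminus A|),\qquad S_n:=\sum_{t=1}^{n-1}d(A_t,A_{t+1}).$$

Given $\theta=(\theta_1,\ldots,\theta_p)$, write $\mu_j:=\mu(\theta_j)$, and index the arms for the analysis so that $\mu_1\ge\cdots\ge\mu_p$. Put

$$\mu^*:=\mu_m,\quad M(\theta):=\sum_{j\le m}\mu_j,\quad J:=\{j:\mu_j<\mu^*\},\quad \Delta_j:=\mu^*-\mu_j .$$

The arms in $J$ are *inferior*. The *sampling regret* and *total regret* are

$$R'_n(\theta):=nM(\theta)-\sum_j\mu_jE_\theta T_n(j),\qquad R_n(\theta):=R'_n(\theta)+CE_\theta S_n .\tag{2.1}$$

As in [4], a rule is *uniformly good* if $R_n(\theta)=o(n^\alpha)$ for all $\theta\in\Theta^p$ and $\alpha>0$. This property does not depend on $C$.

Let $\psi(d):=\prod_j(1+\psi_{\theta_j}(d))-1$ and $\Psi:=\sum_d\psi(d)<\infty$. Since $\psi$ is nonincreasing, $\psi(d)\le\Psi/d$. Let $\mathscr F_t$ be generated by all rewards, seen or unseen, up to stage $t$. The letter $K$ denotes constants that depend only on $\theta,p,m,\mathscr X,C$.

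**LEMMA 2.1**

*i) If $F\ge0$ depends on finitely many rewards at stages $\ge t+d$, then $|E[F\mid\mathscr F_t]-EF|\le\psi(d)EF$.*

*ii) Let $F:\mathscr X^k\to[0,1]$ and $\Sigma:=\sum_{i=t+1}^{t+N}(F(X_{ji},\ldots,X_{j,i+k-1})-EF)$. For $z>0$,*

$$P(|\Sigma|\ge\Psi+z\mid\mathscr F_t)\le2\exp\left(-\frac{z^2}{2(N+k)(k+2\Psi)^2}\right).$$

*iii) Every rule satisfies $|E_\theta W_n-\sum_j\mu_jE_\theta T_n(j)|\le2\Psi(m+E_\theta S_n)$.*

The proof is in Appendix R1. Parts (i) and (ii) remain true if coin tosses are added to $\mathscr F_t$ or if $t$ is a stopping time.

The sampling regret is the criterion used for mixing arms in [10]. By (iii), $R_n$ differs from the reward-based regret $nM-EW_n+CES_n$ by at most $2\Psi(m+R_n/C)$. The two are equal for i.i.d. arms. Also, if $C\ge2\Psi$, no rule gains more than a constant over always playing the $m$ best arms.

**Experiments.** A *pure $k$-experiment* selects sets $B_t\subset J$ with $|B_t|\le m$ at stages $t=1,\ldots,k$. Each $B_t$ is a deterministic function of the rewards seen from the earlier sets, and may be empty. There are finitely many pure $k$-experiments. A *$k$-design* $a$ gives them nonnegative weights, with total weight $|a|$. A design of total weight one is a randomized procedure, which we call a *$k$-experiment*.

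A *record* $h$ lists the sets $B_t$ and the rewards seen. Let $h_j$ be the event that arm $j$ yields its recorded rewards at the recorded stages. Put

$$P^a_\theta(h):=a(h)\prod_{j\in J}\theta_j(h_j),$$

where $a(h)$ is the total weight of the pure experiments compatible with $h$. With $B_0=B_{k+1}=\emptyset$, the *loss* of $h$ is

$$\ell(h):=\sum_{t=1}^k\gamma(B_t)+C\sum_{t=0}^kd(B_t,B_{t+1}),\qquad \gamma(B):=\sum_{i=m-|B|+1}^m\mu_i-\sum_{j\in B}\mu_j .$$

If $A,A'$ are $m$-sets with $A\cap J=B$ and $A'\cap J=B'$, then

$$\sum_{j\in B}\Delta_j\le\gamma(B)\le M(\theta)-\sum_{j\in A}\mu_j,\qquad d(B,B')\le d(A,A').\tag{2.2}$$

The last two inequalities are equalities when $B$ and $B'$ are completed by the highest-ranked arms. Define

$$L(a):=\sum_hP^a_\theta(h)\ell(h),\qquad I_j(a,Q):=\sum_hP^a_\theta(h)\log\frac{\theta_j(h_j)}{Q(h_j)},$$

$$D_j(a):=\inf_{Q\in\mathscr S(\mu^*)}I_j(a,Q).$$

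For an experiment, $I_j$ is the Kullback–Leibler number between the laws of the record before and after $\theta_j$ is replaced by $Q$. The infimum includes non-ergodic laws. Finally, let

$$c_k(\theta):=\inf\{L(a):a\text{ is a }k\text{-design},\ D_j(a)\ge1\text{ for all }j\in J\},\qquad c(\theta):=\lim_{k\to\infty}c_k(\theta).\tag{2.3}$$

Each $c_k$ is the value of a finite-dimensional convex program. Padding with empty sets shows that $c_k$ is nonincreasing. Giving a large weight to a single play of each inferior arm shows that $c_1<\infty$. If $J=\emptyset$, then $c(\theta)=0$.

## 3. LOWER BOUND ON THE TOTAL REGRET

The classical argument changes the parameter of one inferior arm. Here we first extract a design from the rule, and then build a hidden Markov arm that this design has difficulty detecting.

**THEOREM 3.1** *Assume A1 and A2. For every uniformly good rule and every $\theta\in\Theta^p$,*

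$$x:=\liminf_{n\to\infty}\frac{R_n(\theta)}{\log n}\ge c(\theta).\tag{3.1}$$

*More precisely, if $x<\infty$, then for all large $k$,*

$$\left(1-Kx\frac{\log k}{k}\right)c_k(\theta)\le\left(1+\frac Kk\right)x .\tag{3.2}$$

*Proof* It suffices to prove (3.2) when $J\ne\emptyset$. Put $B_t:=A_t\cap J$ for $1\le t\le n$, and $B_t:=\emptyset$ otherwise. Let $N_n$ count the stages with $B_t\ne\emptyset$. By (2.2), $EN_n\le KR_n$.

*Step 1: Extracting a design.* Cut the integers into segments by a stationary renewal process whose gaps are $k-1$ or $k$ with equal probability. Under $\theta$, take the cuts independent of everything else. A given stage occupies any given position in its segment with probability at most $1/(k-1)$. Extend the rewards $k$ stages backwards by stationarity to cover the first segment.

For a segment $\sigma$, let $\mathscr G_\sigma$ be generated by the cuts, all coin tosses, all rewards of arms outside $J$, and the rewards of arms in $J$ before $\sigma$. Given $\mathscr G_\sigma$, the choice of the sets $B_t$ during $\sigma$ is a pure $k$-experiment $e_\sigma$, padded if necessary. Let $h^\sigma$ be its record.

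Call $\sigma$ *active* if $e_\sigma$ plays some arm, and let $d_\sigma$ be the position of its first play. Both are determined by $\mathscr G_\sigma$, because the experiment observes nothing before that play. All sums and products over $\sigma$ below are over active segments.

Apply Lemma 2.1(i) to the arms in $J$. It gives

$$P(h^\sigma=h\mid\mathscr G_\sigma)\ge w_\sigma P^{e_\sigma}_\theta(h),\qquad w_\sigma:=(1-\psi(d_\sigma))^+.\tag{3.3}$$

Since the cuts are independent of $(B_t)$,

$$E\sum_\sigma\psi(d_\sigma)\le\sum_{t=1}^nP(B_t\ne\emptyset)\sum_{d\ge1}\frac{\psi(d)}{k-1}=\frac{\Psi\,EN_n}{k-1}.\tag{3.4}$$

Let $a_n$ give the pure experiment $e$ the weight $E\sum_\sigma w_\sigma1\{e_\sigma=e\}$. Then $|a_n|\le EN_n$.

*Step 2: The loss of the design.* Treating the segments separately adds at most $|B_t|+|B_{t+1}|$ switches at a cut between $t$ and $t+1$. The two ends of the horizon add at most $2m$. By (2.2) and (3.3),

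$$L(a_n)\le E\sum_\sigma\ell(h^\sigma)\le R_n+2mC\left(1+\frac{EN_n}{k-1}\right).\tag{3.5}$$

Pass to a subsequence along which $R_n/\log n\to x$ and $a_n/\log n$ converges to a design $a$. Then

$$|a|\le Kx,\qquad L(a)\le(1+K/k)x .\tag{3.6}$$

*Step 3: The alternative.* Fix $j\in J$ and $Q\in\mathscr S(\mu^*)$. With $b:=1/(1-\mu^*)$ and $k>2(1+b)$, put

$$\bar Q:=\left(1-\frac{1+b}{k}\right)Q+\frac1k\theta_j+\frac bk\omega .$$

Then $\mu(\bar Q)\ge\mu^*+(1-\Delta_j)/k>\mu^*$, and $\mu(\bar Q)<1$.

Let $\theta'_j$ be the law obtained by cutting time as in Step 1 and filling the segments with independent words drawn from $\bar Q$. The pair (current word, position in the word) is a stationary, irreducible finite Markov chain. It is aperiodic because $k-1$ and $k$ are coprime. Also $\mu(\theta'_j)=\mu(\bar Q)$, since $\bar Q$ is stationary. Hence $\theta'_j\in\Theta$ by A2. Let $\theta'$ be $\theta$ with $\theta_j$ replaced by $\theta_j'$.

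Let $\mathrm{KL}_n$ be the Kullback–Leibler number between the joint laws, under $\theta$ and $\theta'$, of the cuts, tosses and observations up to stage $n$. The likelihood ratio is $\theta_j(\bigcap_\sigma h^\sigma_j)/\prod_\sigma\bar Q(h_j^\sigma)$, with each event placed in its own segment. The numerator is at most $\prod_\sigma(1+\psi(d_\sigma))\theta_j(h^\sigma_j)$. Thus

$$\mathrm{KL}_n\le E\sum_\sigma\left[\log\frac{\theta_j(h^\sigma_j)}{\bar Q(h^\sigma_j)}+\psi(d_\sigma)\right].$$

Each logarithm is at most $\log k$, because $\bar Q\ge\theta_j/k$. By (3.3), its conditional expectation is therefore at most $w_\sigma I_j(e_\sigma,\bar Q)+(1-w_\sigma)\log k$. Now (3.4) gives

$$\mathrm{KL}_n\le I_j(a_n,\bar Q)+(1+\log k)\frac{\Psi\,EN_n}{k-1}.\tag{3.7}$$

*Step 4: Change of measure.* Let $\Gamma:=\{T_n(j)\le n/2\}$. Then $P_\theta(\Gamma)\to1$. Under $\theta'$, each stage without arm $j$ adds at least $\mu(\bar Q)-\mu^*$ to the sampling regret. Hence $P_{\theta'}(\Gamma)=o(n^{\alpha-1})$ for every $\alpha>0$. By data processing (cf. [13]),

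$$\mathrm{KL}_n\ge P_\theta(\Gamma)\log\frac1{P_{\theta'}(\Gamma)}-\log2\ge(1-o(1))\log n .\tag{3.8}$$

The function $I_j(\cdot,\bar Q)$ is linear with finite coefficients. So (3.7) and (3.8) yield $I_j(a,\bar Q)\ge1-Kx(\log k)/k$. Moreover,

$$I_j(a,\bar Q)\le I_j(a,Q)-|a|\log\left(1-\frac{1+b}{k}\right).$$

The constants do not depend on $Q$. Therefore $D_j(a)\ge1-Kx(\log k)/k$ for all $j\in J$. If this bound is positive, rescaling $a$ and using (3.6) proves (3.2). Otherwise (3.2) is trivial. □

We call a rule *asymptotically efficient* if $R_n(\theta)/\log n\to c(\theta)$ for every $\theta\in\Theta^p$.

## 4. CONSTRUCTION OF AN ASYMPTOTICALLY EFFICIENT RULE

The rule estimates a good design and repeats it at widely spaced times. As in [3,4], it works in frames, with frame $f$ ending when $\log n$ is of order $f^2$. Estimating the optimal design and then testing is the approach of [5].

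### 4.1 Allocation Scheme

In frame $f=1,2,\ldots$ put

$$k=k_f:=\lceil\log\log(f+2)\rceil,\qquad\varepsilon=\varepsilon_f:=f^{-1/8}.$$

*Step 1: Estimation.* For each arm $j$ in turn, play a fixed $m$-set containing $j$ for $\lceil\sqrt f\rceil+k-1$ stages. Take the empirical law of the $\lceil\sqrt f\rceil$ words of length $k$ seen on arm $j$. Mix it with the uniform law on $\mathscr X^k$, giving the latter weight $1/f$. Call the result $\hat\theta_j$, and let $\hat\mu_j$ be the mean of its first coordinate.

Rank the arms by $\hat\mu_j$ and call the first $m$ the *leaders*. Put

$$u_f:=(m\text{-th largest }\hat\mu_j)-3\varepsilon,\qquad J_f:=\{j:\hat\mu_j<u_f\}.$$

Define $\hat L$ and $\hat D_j$ as in Section 2, with $J_f,\hat\theta_j,\hat\mu_j,u_f$ in place of $J,\theta_j,\mu_j,\mu^*$.

*Step 2: Testing.* Consider the $k$-experiments $e$ on $J_f$ that satisfy

$$k\hat D_j(e)\ge1+2/k\quad\text{for all }j\in J_f.\tag{4.1}$$

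Choose one, $e_f$, for which $\hat L$ is within $k^{-2}$ of its infimum over this set. If the set is empty, take the experiment that plays nothing.

Carry out $e_f$ a total of $2fk$ times, with fresh coin tosses. Precede each repetition by $f^3$ stages on the leaders. During a repetition, complete $B_t$ with the $m-|B_t|$ highest-ranked leaders. From the records compute the statistics $Z_f(j)$ of Section 4.2.

*Step 3: Comparison.* Keep the first $m-1$ leaders in play. In the remaining place, play each other arm outside $J_f$ for $f^3$ consecutive stages. For $j\notin J_f$, let $Y_j$ be the average of its first $f^3$ rewards in this step. Let $\bar u_f$ be the $m$-th largest of these averages.

Call the frame *conclusive* if

$$u_g\le\bar u_f\ \text{ for }\sqrt f\le g\le f,\qquad\text{and}\qquad\sum_{\sqrt f\le g\le f}Z_g(j)\ge f^2+f\ \text{ for all }j\in J_f.\tag{4.2}$$

If it is not conclusive, also play each $j\in J_f$ for $f^3$ consecutive stages in the remaining place, and let $Y_j$ be its average.

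*Step 4: Exploitation.* Among the arms that have a value $Y_j$, play the $m$ with the largest values for $\lceil\exp(f^2)\rceil$ stages.

Denote this rule by $\phi^*$. It uses only $p,m,\mathscr X$ and $C$.

### 4.2 Construction of the Test Statistics

Let $h^1,\ldots,h^{2fk}$ be the records from Step 2. For $j\in J_f$ put

$$Z_f(j):=\inf_{Q\in\mathscr S(u_f)}\sum_{i=1}^{2fk}\log\frac{\hat\theta_j(h^i_j)}{Q(h^i_j)},$$

and put $Z_f(j):=0$ otherwise. The numerator is estimated from earlier data, as in the tests of Robbins and Siegmund [14].

For a probability vector $w$ on records of length $k$, define

$$H_j(w,u):=\inf_{Q\in\mathscr S(u)}\sum_hw(h)\log\frac1{Q(h_j)} .$$

If $w_f$ is the empirical law of the records and $e$ is an experiment, then

$$\begin{aligned}\frac{Z_f(j)}{2fk}&=\sum_hw_f(h)\log\hat\theta_j(h_j)+H_j(w_f,u_f),\\ \hat D_j(e)&=\sum_hP^e_{\hat\theta}(h)\log\hat\theta_j(h_j)+H_j(P^e_{\hat\theta},u_f).\end{aligned}\tag{4.3}$$

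Let $\|\cdot\|$ denote the $\ell^1$ norm. The next lemma is proved in Appendix R2.

**LEMMA 4.1** *Suppose $u,u'\le\mu^*$, and that $\|w-w'\|$ and $|u-u'|$ are at most $\delta$, where $0<\delta\le(1-\mu^*)/4$. Then*

$$|H_j(w,u)-H_j(w',u')|\le K\delta\,(k+\log(1/\delta)).$$

### 4.3 Upper Bound on the Total Regret

**THEOREM 4.1** *Assume A1. Under $\phi^*$, for every $\theta\in\Theta^p$,*

$$\limsup_{n\to\infty}\frac{R_n(\theta)}{\log n}\le c(\theta).$$

*The best set of $m$ arms need not be unique.*

*Proof* Call a sequence *negligible* if it is $O(f^{-r})$ for every $r$. Define the events

- $G^1_f$: $\|\hat\theta_j-\theta_j\|\le\varepsilon$ for every $j$, as laws on $\mathscr X^k$;
- $G^2_f$: $\|w_f-P_\theta^{e_f}\|\le\varepsilon$;
- $G^3_f$: $|Y_j-\mu_j|\le\varepsilon$ for every arm that has a value $Y_j$.

By Appendix R3, the first two fail with negligible probability. For large $f$, the third fails with probability at most $2p\exp(-f^{11/4}/K)$.

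Take $f$ so large that $5\varepsilon$ is smaller than every nonzero difference of two means. On $G^1_f$, the estimated ranking is then a correct ranking of the true means, and

$$\mu^*-4\varepsilon\le u_f\le\mu^*-2\varepsilon,\qquad J_f=J.\tag{4.4}$$

On the same event, every $k$-experiment $e$ satisfies

$$\|P^e_{\hat\theta}-P^e_\theta\|\le p\varepsilon,\qquad|\hat L(e)-L(e)|\le Kk\varepsilon .\tag{4.5}$$

The first bound holds because a record is a function of the rewards and independent tosses. The second follows from the first, since $\ell\le Kk$ and the means are accurate to within $\varepsilon$.

*Claim 1* For large $f$, on $G^1_f$, condition (4.1) is feasible and $kL(e_f)\le c(\theta)+o(1)$, with a deterministic $o(1)$.

*Claim 2* The probability that frame $f$ is not conclusive is negligible.

*Claim 3* The set played in Step 4 has total mean less than $M(\theta)$ with probability at most $K\exp(-f^2-f)$.

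*Proof of Claim 1* We may assume $J\neq\emptyset$. Given $\eta>0$, fix a design $a$ with $L(a)\le c(\theta)+\eta$ and $D_j(a)>1$ for all $j\in J$. For large $f$, pad $a$ to length $k$, divide its weights by $k$, and give the remaining weight to the experiment that plays nothing. The resulting experiment $e$ has $kL(e)=L(a)$ and $k\hat D_j(e)=\hat D_j(a)$.

Apply (4.3) to the fixed experiment $a/|a|$. By Lemma 4.1 and continuity of $z\log z$, we have $\hat D_j(a)\to D_j(a)$ uniformly on $G_f^1$. Hence $e$ satisfies (4.1) for large $f$. By (4.5),

$$kL(e_f)\le L(a)+Kk^2\varepsilon+1/k\le c(\theta)+\eta+o(1).$$

*Proof of Claim 2* Suppose that $G^3_f$ holds, and that $G^1_g\cap G^2_g$ holds for all $\sqrt f\le g\le f$. This fails with negligible probability.

In each such frame $g$, we have $\|w_g-P^{e_g}_{\hat\theta}\|\le(p+1)\varepsilon_g$ and $\hat\theta_j(h_j)\ge g^{-1}|\mathscr X|^{-k_g}$. By (4.3) and Lemma 4.1, for $j\in J$ and large $f$,

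$$\frac{Z_g(j)}{2gk_g}\ge\hat D_j(e_g)-K\varepsilon_g(k_g+\log g)\ge\hat D_j(e_g)-k_g^{-2}.$$

By Claim 1 and (4.1), $Z_g(j)\ge2g(1+1/k_g)$. Therefore

$$\sum_{\sqrt f\le g\le f}Z_g(j)\ge(1+1/k_f)(f^2-\sqrt f)\ge f^2+f$$

for large $f$. Also $\bar u_f\ge\mu^*-\varepsilon_f\ge u_g$ by (4.4). Thus (4.2) holds.

*Proof of Claim 3* On $G^3_f$, the chosen set is a best set among the arms that have a value $Y_j$. Suppose it is not a best set overall. Then the frame is conclusive, and some $j\in J_f$ has a mean strictly above the $m$-th largest mean outside $J_f$.

It follows that $\mu_j>\bar u_f\ge u_g$, so $\theta_j\in\mathscr S(u_g)$ for all $\sqrt f\le g\le f$. By (4.2),

$$\Lambda_j:=\prod_{\substack{\sqrt f\le g\le f\\ j\in J_g}}\ \prod_{i=1}^{2gk_g}\frac{\hat\theta_j(h^i_j)}{\theta_j(h^i_j)}\ge\exp(f^2+f),$$

where each factor uses the estimate and record from its own frame.

For any fixed $j$, condition a factor on the past before its $f$-independent waiting period of $g^3$ stages. By Lemma 2.1(i), its conditional mean is at most

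$$(1+\psi(g^3))\sum_he_g(h)\,\hat\theta_j(h_j)\prod_{i\in J_g\setminus\{j\}}\theta_i(h_i)=1+\psi(g^3).$$

Hence $E\Lambda_j\le\exp(\sum_g2\Psi k_g/g^2)\le K$. Markov's inequality, a union bound over $j$, and the bound for $G_f^3$ prove the claim.

We now add up the regret of frame $f$.

- Step 1 contributes $O(\sqrt f)$.
- Steps 2 and 3 last $O(f^5)$ stages, so events of negligible probability contribute $o(1)$ to them.
- On $G^1_f$, waiting on the leaders costs nothing, and a repetition with record $h$ costs $\ell(h)$ by the equality case of (2.2). By Lemma 2.1(i) and Claim 1, the conditional expected cost of Step 2 is at most
$$K+2fk(1+\psi(f^3))L(e_f)\le2f(c(\theta)+o(1)).$$
- On $G^1_f$, in a conclusive frame, every arm that occupies the last place in Step 3 has mean exactly $\mu^*$. Only boundedly many switches are made. By Claim 2, Step 3 contributes $O(1)$.
- By Claim 3, Step 4 contributes $O(1)$.

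Thus frame $f$ contributes at most $2f(c(\theta)+o(1))$. Stage $n$ lies in a frame with index at most $1+\sqrt{\log n}$, and all losses are nonnegative. Summing over these frames proves the theorem. □

So $\phi^*$ is uniformly good and, by Theorem 3.1, asymptotically efficient. Applying (3.2) to $\phi^*$ also gives a rate for the programs (2.3):

$$c(\theta)\le c_k(\theta)\le c(\theta)+O\left(\frac{\log k}{k}\right).$$

## 5. EVALUATION OF THE BOUND

Assume from now on that $J\ne\emptyset$. For a design $a$, put

$$n_j:=\sum_hP_\theta^a(h)\,\#\{t:j\in B_t\},\qquad v_j:=\sum_hP_\theta^a(h)\,1\{j\text{ is played in }h\}.$$

A record involving $i\ge1$ distinct arms contains at least $i+1$ switches. Hence

$$L(a)\ge\sum_{j\in J}\Delta_jn_j+C\Big(\sum_{j\in J}v_j+\max_{j\in J}v_j\Big).\tag{5.1}$$

A *visit* to arm $j$ is an experiment that plays only that arm, consecutively from stage 1 until a bounded, possibly randomized, stopping time. If $F>0$ is a function of its record, the variational inequality for relative entropy gives

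$$E_QF\le1\text{ for all }Q\in\mathscr S(\mu^*)\quad\Longrightarrow\quad D_j(\text{visit})\ge E_{\theta_j}\log F.\tag{5.2}$$

**LEMMA 5.1** *Suppose each $j\in J$ has a visit with mean length at most $\tau_j$ and with $D_j\ge V_j>0$. Then*

$$c(\theta)\le\sum_{j\in J}\frac{\Delta_j\tau_j+C}{V_j}+C\max_{j\in J}\frac1{V_j}.$$

*Proof* List the inferior arms as $j_1,j_2,\ldots$ in increasing order of $V_j$. The $i$-th *tour* visits $j_1,\ldots,j_i$ without pause, and makes $i+1$ switches. Give it weight $1/V_{j_i}-1/V_{j_{i+1}}$, omitting the second term for the last tour.

Arm $j$ is then visited with total weight $1/V_j$, and the design has total weight $\max_j1/V_j$. Each visit starts at a stage independent of that arm's rewards. Since $\theta_j$ and all $Q\in\mathscr S(\mu^*)$ are stationary, the design has $D_j\ge1$. Its loss is at most the stated bound. □

### 5.1 The Number of Switches

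Put

$$\beta_j:=\log\frac{1-\mu_j}{1-\mu^*},\qquad\kappa(\theta):=\sum_{j\in J}\frac1{\beta_j}+\max_{j\in J}\frac1{\beta_j}.$$

These quantities depend only on the means.

**THEOREM 5.1** *Assume A1 and A2, and let $\theta$ have an inferior arm.*

*i) We have $c(\theta)\ge C\kappa(\theta)$, and $c(\theta)/C\to\kappa(\theta)$ as $C\to\infty$.*

*ii) Every uniformly good rule with $R'_n(\theta)=O(\log n)$ satisfies*

$$\liminf_{n\to\infty}\frac{E_\theta S_n}{\log n}\ge\kappa(\theta).$$

*No larger constant has this property.*

*Proof* (i) The law $Q=q\theta_j+(1-q)\omega$ with $q=\exp(-\beta_j)$ has mean $\mu^*$. It gives $D_j(a)\le v_j\beta_j$ for every design. So $c(\theta)\ge C\kappa(\theta)$ by (5.1).

Conversely, take a visit of fixed length $r$ with average reward $\bar X$. Apply (5.2) to

$$F=\eta+(1-\eta)\frac{1-\bar X}{1-\mu^*}.$$

By Lemma 2.1(ii), $E\log F\to\beta_j$ as $r\to\infty$ and then $\eta\to0$. These visits do not depend on $C$. Lemma 5.1 therefore gives $\limsup_{C\to\infty}c(\theta)/C\le\kappa(\theta)$.

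(ii) Suppose $R'_n(\theta)\le b\log n$ for large $n$. Theorem 3.1 applies to the rule for every value of $C$, so $\liminf ES_n/\log n\ge\kappa(\theta)-b/C$. Let $C\to\infty$. For sharpness, the rule $\phi^*$ built for cost $C$ has logarithmic regret and $\limsup ES_n/\log n\le c(\theta)/C$. □

In particular, a rule with logarithmic regret and $o(\log n)$ switches at even one such configuration, like the block rules of [3,4], cannot be uniformly good over $\Theta$.

### 5.2 Inferior Arms with I.I.D. Rewards

Suppose now that under $\theta$ each inferior arm is i.i.d. and yields reward $1$ with positive probability. The player does not know this. For $s>0$, consider the following way of ending a block:

$$\text{after reward }x,\text{ stay on the arm with probability }\ \pi_s(x):=\frac1{1+s(1-x)}.\tag{5.3}$$

This is a randomized form of Robbins' rule of staying on a winner [15]. With $X$ a reward of arm $j$, define

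$$\rho_j(s):=E\pi_s(X),\qquad\tau_j(s):=\frac1{1-\rho_j(s)},\qquad y_j(s):=1-\frac{1-\rho_j(s)}{s\rho_j(s)},$$

$$\iota_j(s):=E\log\frac{\rho_j(s)}{\pi_s(X)},\qquad\beta_j(s):=\log\frac{1-y_j(s)}{1-\mu^*},\qquad V_j(s):=\tau_j(s)\iota_j(s)+\beta_j(s).$$

Let $\nu_s$ be the law of $X$ reweighted by $\pi_s/\rho_j(s)$. Such tilted laws appear in Honda and Takemura [16]. Since $1-\pi_s(x)=s(1-x)\pi_s(x)$, the mean of $\nu_s$ is $y_j(s)$. The number $\iota_j(s)>0$ is the Kullback–Leibler number from the law of $X$ to $\nu_s$.

All these functions are continuous. As $s\to0$, we have $y_j\to\mu_j$, $\iota_j\to0$ and $\tau_j\to\infty$. As $s\to\infty$, we have $y_j\to1$. Let $s_j^*$ be the smallest root of $y_j(s)=\mu^*$.

**THEOREM 5.2** *If each inferior arm is i.i.d. under $\theta$ and yields reward $1$ with positive probability, then*

$$c(\theta)=\inf_{0<s_j\le s_j^*,\ j\in J}\left[\sum_{j\in J}\frac{\Delta_j\tau_j(s_j)+C}{V_j(s_j)}+C\max_{j\in J}\frac1{V_j(s_j)}\right].\tag{5.4}$$

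*If $J=\{j\}$, then $c(\theta)=\Delta_j/\iota_j(s)=2C/\beta_j(s)$, where $s\in(0,s_j^*)$ solves $\Delta_j\beta_j(s)=2C\iota_j(s)$.*

*Proof* We drop $j$ and $s$ from the notation where possible.

*Lower bound.* Let $a$ be feasible in (2.3), and let $0<s\le s^*$. With $q=\exp(-\beta(s))$, the law $Q=q\nu_s^{\mathbb N}+(1-q)\omega$ has mean $\mu^*$. When arm $j$ is played, $Q(h_j)\ge q\nu_s^{\mathbb N}(h_j)$. Wald's identity gives

$$1\le I_j(a,Q)\le n_j\iota(s)+v_j\beta(s)\qquad\text{for all }0<s\le s^*.\tag{5.5}$$

Letting $s\to0$ shows that $v_j>0$. We claim that some $s\in(0,s^*]$ satisfies

$$\tau(s)/V(s)\le n_j,\qquad1/V(s)\le v_j.\tag{5.6}$$

If $n_j/v_j\ge\tau(s^*)$, choose $s$ with $\tau(s)=n_j/v_j$. Then (5.5) says $v_jV(s)\ge1$, which gives (5.6). Otherwise choose $s=s^*$. There $\beta=0$, so $\tau/V=1/\iota\le n_j$ and $1/V\le n_j/\tau<v_j$. Inserting (5.6) in (5.1) shows that $L(a)$ is at least the right side of (5.4).

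*Upper bound.* Let $N$ be the length of the block (5.3). Under $\theta_j$ it is geometric with mean $\tau$. On $\{N<\infty\}$ put

$$F:=\exp(\beta)\prod_{t=1}^N\frac{\rho}{\pi_s(X_{jt})},$$

and put $F:=0$ otherwise. By Wald's identity, $E_{\theta_j}\log F=\beta+\tau\iota=V$.

The key point is that the staying probabilities cancel the denominators in $F$. For any fixed reward sequence $(x_t)$, averaging over the coin tosses gives

$$E[F\mid x]=\exp(\beta)\sum_{t\ge1}\rho^t\,\frac{1-\pi_s(x_t)}{\pi_s(x_t)}=\exp(\beta)\sum_{t\ge1}\rho^ts(1-x_t).$$

This is affine in the rewards, so their dependence does not affect its expectation. For every $Q\in\mathscr S(\mu^*)$,

$$E_QF=\exp(\beta)\,\frac{1-\mu(Q)}{1-y}=\frac{1-\mu(Q)}{1-\mu^*}\le1.$$

Truncate the block at length $r$, and apply (5.2) to $F_r:=\eta+(1-\eta)F1\{N<r\}$. We have

$$E\log F_r\ge\log(1-\eta)+E[\log F;N<r]+P(N\ge r)\log\eta .$$

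The right side tends to $V$ as $r\to\infty$ and then $\eta\to0$. The mean length is at most $\tau$, so Lemma 5.1 completes the proof of (5.4).

Finally, let $J=\{j\}$. The stated root $s$ exists by continuity. Put $c':=\Delta/\iota=2C/\beta$ at this root. Then $(\Delta\tau+2C)/V=c'$, so $c(\theta)\le c'$. By (5.1) and (5.5), every feasible design has $L(a)\ge c'(n_j\iota+v_j\beta)\ge c'$. □

For Bernoulli rewards this is (1.1). Take $\mu=0.5$, $\mu^*=0.6$ and $C=1$. The classical coefficient is about $4.9$, whereas $c(\theta)\approx17.9$. The optimal block ends after a zero reward with probability about $0.19$, and has mean length about $10.5$. Exploring by single plays would give about $102.9$.

The effect persists for small gaps. Expanding (1.1) as $\mu^*\downarrow\mu$ shows that the ratio of $c(\theta)$ to the classical coefficient tends to $\frac14(1+\sqrt{1+4C/\mu})^2$.

### 5.3 Two Hidden States Suffice

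At i.i.d. configurations the lower bound needs neither the full class $\Theta$ nor the mean-based criterion. A *two-state arm* is driven by a stationary, irreducible, aperiodic two-state chain, with rewards drawn independently from a law that depends on the current state.

**THEOREM 5.3** *Let all arms be i.i.d. under $\theta$, and let each inferior arm yield reward $1$ with positive probability. Suppose a rule satisfies*

$$P_{\theta'}\{W_n\le n(M(\theta')-\delta)\}=o(n^{\alpha-1})\quad\text{for all }\alpha,\delta>0\tag{5.7}$$

*whenever $\theta'$ replaces one inferior arm by a two-state arm with mean in $(\mu^*,1)$. Then*

$$\liminf_{n\to\infty}\frac{nM(\theta)-E_\theta W_n+CE_\theta S_n}{\log n}\ge c(\theta).$$

*Proof* The numerator equals $R_n(\theta)$. Suppose the lower limit $x$ is finite. Cut time after each stage independently with probability $\eta\in(0,1)$. Let $U_n(j)$ count the segments in which arm $j$ is played up to stage $n$.

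Choose a subsequence attaining $x$ along which $ET_n(j)/\log n\to n_j$ and $EU_n(j)/\log n\to v_j$ for all $j\in J$. Counting switches as in (3.5) and (5.1) gives

$$\sum_{j\in J}\Delta_jn_j+C\Big(\sum_{j\in J}v_j+\max_{j\in J}v_j\Big)\le(1+K\eta)x.\tag{5.8}$$

Fix $j\in J$, $0<s\le s_j^*$ and $0<q<\exp(-\beta_j(s))$. Under $\theta'_j$, fill each segment independently with i.i.d. rewards from $\nu_s$ with probability $q$, and with ones otherwise. This is a two-state arm with mean in $(\mu^*,1)$. As in (5.5),

$$\mathrm{KL}_n\le\iota_j(s)ET_n(j)+\log(1/q)\,EU_n(j).$$

Put $3\delta:=M(\theta')-M(\theta)>0$ and $\Gamma:=\{T_n(j)\le\delta n\}$. Along the subsequence, $P_\theta(\Gamma)\to1$. Under $\theta'$ the other arms are still i.i.d. By Azuma's inequality, $\Gamma$ therefore implies $W_n\le nM(\theta)+2\delta n$, outside an event of exponentially small probability. So $P_{\theta'}(\Gamma)=o(n^{\alpha-1})$ by (5.7), and (3.8) holds.

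Letting $q\uparrow\exp(-\beta_j(s))$ gives $n_j\iota_j(s)+v_j\beta_j(s)\ge1$. This implies (5.6) as before. Now (5.4) and (5.8) give $c(\theta)\le(1+K\eta)x$. Let $\eta\to0$. □

## 6. CONCLUSIONS

When the memory of the arms is unknown, a block of poor rewards may reflect only a temporary regime. However long it is, one block on arm $j$ supplies at most $\beta_j$ units of evidence against this explanation. A uniformly good rule with logarithmic regret must therefore return order $\log n$ times, and the switching cost enters the leading term. Ties cause no difficulty here, because tied arms can be compared in long blocks at no sampling loss.

We have assumed independent arms and a finite reward set, and $\phi^*$ is not tuned for moderate horizons. At dependent configurations the exact coefficient concerns the regret (2.1). For the reward-based regret there, we have only the comparison in Lemma 2.1(iii). When $C$ is small, a player who knows $\theta$ may profit from the dependence, and competing with that player is a different problem [17].

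## APPENDIX

**R1: Proof of Lemma 2.1.**

(i) The atoms of $\mathscr F_t$, and the atoms of the finitely many future rewards, are products over arms. By independence, conditioning multiplies the probability of a future atom by a factor between $\prod_j(1-\psi_{\theta_j}(d))^+$ and $\prod_j(1+\psi_{\theta_j}(d))$. Both lie in $[1-\psi(d),1+\psi(d)]$.

(ii) By (i), $|E[\Sigma\mid\mathscr F_t]|\le\Psi$. Consider the martingale $E[\Sigma\mid\mathscr F_r]$ for $t\le r\le t+N+k-1$. At step $r$, at most $k$ summands involve stage $r$, and each changes it by at most $1$. By (i), the summands starting after $r$ change it by at most $2\Psi$ in total. Apply Azuma's inequality.

(iii) Include all tosses in $\mathscr F_0$, and put $\xi_t:=\sum_{d\ge1}(E[X_{j,t+d}\mid\mathscr F_t]-\mu_j)$. Then $|\xi_t|\le\Psi$, and $X_{jt}-\mu_j+\xi_t-\xi_{t-1}$ is a martingale difference. With $\chi_t:=1\{j\in A_t\}$, summation by parts gives

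$$\Big|E\sum_{t\le n}\chi_t(X_{jt}-\mu_j)\Big|=\Big|E\sum_{t\le n}\chi_t(\xi_{t-1}-\xi_t)\Big|\le\Psi\,E\Big(\chi_1+\chi_n+\sum_{t<n}|\chi_{t+1}-\chi_t|\Big).$$

Sum over $j$. □

**R2: Proof of Lemma 4.1.** Fix an i.i.d. law $Q_0$ with full support and mean at least $(1+\mu^*)/2$. Put $\eta:=2\delta/(1-\mu^*)\le1/2$. If $Q\in\mathscr S(u)$, then $Q':=(1-\eta)Q+\eta Q_0$ has mean at least $u+\delta\ge u'$. For every record,

$$0\le\log\frac1{Q'(h_j)}\le\min\left\{\log\frac1{Q(h_j)}+2\eta,\ \log\frac1\eta+Kk\right\}.$$

Use the second bound to replace $w'$ by $w$, and then the first to replace $Q'$ by $Q$. This gives

$$H_j(w',u')\le H_j(w,u)+2\eta+\delta(\log(1/\eta)+Kk).$$

The reverse inequality follows by symmetry. □

**R3: The events $G_f^1,G_f^2,G_f^3$.** The numbers of words and of records of length $k_f$ are at most $q_f:=(|\mathscr X|+1)^{pk_f}=(\log(f+2))^{O(1)}$. Take $f$ large.

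If $G^1_f$ fails, some word frequency on some arm is in error by at least $\varepsilon/(2q_f)$. Lemma 2.1(ii), with $N=\lceil\sqrt f\rceil$, bounds the probability of this by $2pq_f\exp(-f^{1/4-o(1)})$.

For $G^2_f$, condition each repetition on the past before its waiting period. The probability of any record $h$ is then within $\psi(f^3)\le\Psi/f^3$ of $P_\theta^{e_f}(h)$. Azuma's inequality for the $2fk$ repetitions, with tolerance $\varepsilon/(2q_f)$, bounds the failure probability by $2q_f\exp(-f^{3/4-o(1)})$.

For $G^3_f$, apply Lemma 2.1(ii) at the start of each block, with word length $1$, $N=f^3$ and $z=f^3\varepsilon-\Psi$. The failure probability is at most $2p\exp(-f^{11/4}/K)$. □
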